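\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
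\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\md}{mod}
\DeclareMathOperator{\cpc}{cap}

\title{Linearization of the expected information gain in\\ non-parametric Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the expected information gain with the Bayesian D-criterion, the prior mean of a regularized log-determinant of the Fisher information, when the unknown is infinite-dimensional. For any Gaussian prior and any model that is holomorphic in a strip, with natural growth bounds, the information gain from $n$ observations lies between the values of the D-criterion at sample sizes $n^{1-o(1)}$ and $n^{1+o(1)}$, up to lower order terms. The estimate is uniform over the designs and uses no identifiability, stability or spectral assumption. When the criterion grows like a power of $\log n$, as in severely ill-posed problems, the two utilities are asymptotically equal and D-optimal designs are asymptotically optimal. Examples show that analyticity cannot be weakened to smoothness, and that asymptotic equality can fail for mildly ill-posed problems. We apply the result to the planar Calder\'on problem and to a shape recovery problem, whose optimal designs maximize an expected condenser capacity in the limit.
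\end{abstract}

\section{Introduction}

An experiment has to be chosen before its outcome is known. Bayesian \emph{optimal experimental design} (OED) makes the choice by maximizing an expected utility, most often the \emph{expected information gain} of \citet{Lin56}. Let $X$ be the unknown and $d$ the design. Let $Y$ consist of $n$ repeated measurements, or of one measurement with noise level $n^{-1/2}$. The utility is then the mutual information
\begin{equation}\label{eq:U}
U_n(d)=I(X;Y).
\end{equation}

In nonlinear problems \eqref{eq:U} can rarely be computed, and a standard remedy is to linearize. For a Gaussian prior with covariance $\cC$, one linearizes the model at a prior sample, applies the linear Gaussian formula \citep{AGG16} and averages. The outcome is the \emph{Bayesian D-criterion} \citep{CV95}
\begin{equation}\label{eq:L}
L_n(d)=\tfrac12\,\E\log\det\big(I+n\,\cC^{1/2}\mathcal F(X;d)\,\cC^{1/2}\big),
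\end{equation}
where $\mathcal F$ is the Fisher information. This criterion and its variants are widely used for inverse problems governed by partial differential equations \citep{Ale21,WCG23}. We ask whether it measures the quantity that it replaces.

In finite dimensions the answer is classical. For regular identifiable models, $U_n-L_n\to0$ \citep{CB94}. Laplace's method has been developed for OED by \citet{LSTW13}, and extended to under-determined and multimodal problems by \citet{LSTW15} and \citet{Lon22}. Singular analytic models of finite dimension are the subject of \citet{Wat09}. In a non-parametric problem, however, the number of informed directions grows with $n$, and at every noise level some directions are barely resolved. Gaussian limits of the posterior can fail already for Darcy flow \citep{NP22}. In the Calder\'on problem the unknown is recovered only at a logarithmic rate \citep{AN19}, so a Taylor remainder cannot be shown to be smaller than the noise by the usual argument.

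The general bounds that we know of do not settle the question. \citet{HO97} estimate $U_n$ through prior masses of Hellinger and Kullback--Leibler neighbourhoods, which are global quantities. Logarithmic Sobolev inequalities give bounds in terms of averaged Fisher information or covariance matrices \citep{ALPC19,DVZ26}. The bounds of \citet{DVZ26} are two-sided, with a gap that reflects the nonlinearity of the model. Our starting point is the work of \citet{DHR23}, who argued that approximations of the utility should be controlled non-parametrically and uniformly in the design. They proved such control for surrogate likelihoods that are close in Kullback--Leibler divergence. For Gaussian noise this requires a surrogate observation map that is accurate to below the noise level, and linearization does not provide one. Here we obtain uniform non-parametric control for the linearized criterion.

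\subsection{Our contribution}

\begin{itemize}
\item For analytic models (Assumption \ref{ass}) and arbitrary Gaussian priors we prove that
\[
L_{n^{1-o(1)}}(d)-o(\log n)\le U_n(d)\le(1+o(1))\,L_{n^{1+o(1)}}(d)+o(\log n)
\]
uniformly in $d$ (Theorem \ref{thm:main1}). The model need not be identifiable, and nothing is assumed about the spectrum of $\mathcal F$.

\item When the criterion grows like a power of $\log n$, the two utilities agree to first order, and maximizers of $L_n$ attain a fraction $1-o(1)$ of the best possible information (Theorem \ref{thm:main2}). This extends the leading term of the Clarke--Barron formula to severely ill-posed problems.

\item For mildly ill-posed problems with Gaussian noise and polynomially decaying prior spectrum, the utilities agree up to a constant factor (Theorem \ref{thm:mild}). Their ratio need not tend to one (Example \ref{ex:mild}). Theorem \ref{thm:main1} is false for $C^\infty$ models (Example \ref{ex:smooth}).

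\item For the planar Calder\'on problem we prove $U_n/L_n\to1$ and $U_n\asymp(\log n)^3$ (Theorem \ref{thm:calderon}). For recovering a body from its gravitational field we find the limit of $U_n(d)/(\log n)^2$, and with it the limiting optimal designs (Theorem \ref{thm:shape}).
\end{itemize}

The proof makes no attempt to approximate the posterior. After revealing $o(\log n)$ nats about $X$, we can replace the model by a polynomial of degree $N=o(\log n)$. The main step compares the two utilities for polynomials, with a factor $1+\varepsilon$ and a change of the noise level by $e^{O(N)}$, in all dimensions. The exponential dependence on $N$ is what makes the method work, since $e^{O(N)}=n^{o(1)}$. We obtain it by moving to the complex domain, where level sets of holomorphic maps cannot be small, and returning by hypercontractivity.

\subsection{Structure of the paper}

Section \ref{sec:prelim} describes the models and collects information inequalities. Section \ref{sec:main} states and proves the main theorems. Section \ref{sec:gauss} refines them for Gaussian noise and gives the counterexamples. The two applications are in Section \ref{sec:appl}.

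\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian optimal experimental design}

Let $\cX$ and $\cH$ be real separable Hilbert spaces, and let $X\sim\mu_0=\mathcal N(0,\cC)$ on $\cX$, with $\cC$ of trace class. The design space $\cD$ is an arbitrary set. We consider two observation models, each described by a map $\cG:\cX\times\cD\to\cH$.
\begin{itemize}
\item[(G)] \emph{Gaussian noise.} The data are $Y=\cG(X;d)+n^{-1/2}\xi$, where $\xi$ is a white noise on $\cH$ independent of $X$.
\item[(R)] \emph{Repeated measurements.} Given $X$, the data $Y_1,\dots,Y_{\lfloor n\rfloor}$ are independent with density $\pi(\cdot|X;d)$ with respect to a measure $\nu$. We set $\cG(x;d)=2\sqrt{\pi(\cdot|x;d)}\in\cH=L^2(\nu)$, and write $\pi(y;d)=\E\pi(y|X;d)$ for the evidence.
\end{itemize}
The parameter $n$ is real. In both models the Fisher information is $\mathcal F=D\cG^*D\cG$. For a real or complex Hilbert--Schmidt operator $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
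\[
\Phi(A)=\tfrac12\log\det(I+A^*A)=\tfrac12\sum_j\log(1+\sigma_j^2).
\]
Then $L_n(d)=\E\,\Phi(\sqrt n\,D\cG(X;d)\cC^{1/2})$. This is a nonnegative, nondecreasing, convex function of $\log n$, and $L_{bn}\le bL_n$ for $b\ge1$.

The letters $g,g_0,g_1,\dots$ denote standard real Gaussian variables or vectors. In the next subsection $X'$ is an independent copy of $X$, and $\E'$ integrates over $X'$ only.

\subsection{Information inequalities}

The following three lemmas are standard. The bounds through affinities are due to \citet{HO97}. In the first two lemmas the law of $X$ is arbitrary.

\begin{lemma}\label{lem:HO}
Let $Y$ have conditional law $P_x$, with density $p(\cdot|x)$, given $X=x$.
\begin{itemize}
\item[\rm(i)] For any $\hat X$ jointly distributed with $X$ and any family of laws $Q_{\hat x}$, we have $I(X;Y)\le I(X;\hat X)+\E\KL(P_X\parallel Q_{\hat X})$.
\item[\rm(ii)] $I(X;Y)\ge-\E\log b(X)$, where $b(x)=\E'\int\sqrt{p(y|x)p(y|X')}\,\dd y$.
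\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $\hat X$ and $Y$ independent given $X$. Then $I(X;Y)\le I(X;\hat X)+I(X;Y|\hat X)$, and the last term is the minimum of $\E\KL(P_X\parallel Q_{\hat X})$ over $Q$. For (ii), let $p(y)=\E' p(y|X')$ and $r(y)=\E'\sqrt{p(y|X')}$. The variables
\[
\frac{p(Y)}{\sqrt{p(Y|X)}\,r(Y)}\qquad\text{and}\qquad\frac{r(Y)}{\sqrt{p(Y|X)}\,b(X)}
\]
have mean at most one. Hence their logarithms have nonpositive means, and we add these.
\end{proof}

For a square integrable random vector $V=V(X)$ in a Hilbert space, define
\[
\cI(V)=I(V;V+\xi),\qquad \cB(V)=-\E\log\E'\exp\big(-\norm{V(X)-V(X')}^2/8\big).
\]
In model (G) we have $U_n=\cI(\sqrt n\,\cG(X))$. For a bounded linear $A$ and $X\sim\mathcal N(0,\cC)$ we have $\cI(AX)=\Phi(A\cC^{1/2})$.

\begin{lemma}\label{lem:I}
\begin{itemize}
\item[\rm(i)] There is $\hat X$ with $I(X;\hat X)+\frac18\E\norm{V(X)-V(\hat X)}^2\le\cB(V)$.
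\item[\rm(ii)] $\cI(V/2)\le\cB(V)\le\cI(V)$.
\item[\rm(iii)] $\cI(V_1+V_2)\le\cI(\sqrt2V_1)+\E\norm{V_2}^2$ and $\Phi(A_1+A_2)\le\Phi(\sqrt2A_1)+\norm{A_2}_\HS^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let the law of $\hat X$ given $X=x$ have density proportional to $\exp(-\norm{V(x)-V(\cdot)}^2/8)$ with respect to the law of $X$. Its mean divergence from the law of $X$ equals $\cB(V)-\frac18\E\norm{V(X)-V(\hat X)}^2$, and is at least $I(X;\hat X)$.

Two shifts of white noise by $v$ and $v'$ have divergence $\norm{v-v'}^2/2$ and affinity $\exp(-\norm{v-v'}^2/8)$. So (ii) follows from (i) and Lemma \ref{lem:HO}.

For (iii), write $V_1+V_2+\xi$ as the sum of the observations $V_i+\xi_i/\sqrt2$, with independent white noises $\xi_i$. This gives $\cI(V_1+V_2)\le\cI(\sqrt2V_1)+\cI(\sqrt2V_2)$, and $\cI(V)\le\frac12\E\norm V^2$. The second claim follows from $(A_1+A_2)^*(A_1+A_2)\le2A_1^*A_1+2A_2^*A_2$.
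\end{proof}

\begin{lemma}\label{lem:hyper}
Let $0<\varepsilon\le1/4$. Let $g,g_1\in\R^k$ be jointly Gaussian with $\E gg_1^\top=\rho I$, $0\le\rho\le\varepsilon$, and let $g_2$ be independent of both. For $f>0$ put $H(x)=\E[f(g_1,g_2)^{1-\varepsilon}\mid g=x]$. Then, for every probability measure $Q$ that integrates $\log H$,
\[
\int\log H\,\dd Q-\varepsilon\KL\big(Q\parallel\mathcal N(0,I)\big)\le(1-\varepsilon)\log\E f(g_1,g_2).
\]
\end{lemma}

\begin{proof}
By the Gibbs variational principle the left side is at most $\log\norm{H(g)}_{L^{1/\varepsilon}}$. The hypercontractivity theorem of \citet{Nel73} states that $\norm{\E[h(g_1)|g]}_{L^b}\le\norm{h(g_1)}_{L^a}$ if $1<a\le b$ and $\rho^2(b-1)\le a-1$. Take $b=1/\varepsilon$ and $a=1/(1-\varepsilon)$, and let $h$ be the average of $f^{1-\varepsilon}$ over $g_2$.
\end{proof}

\section{Linearization estimates}\label{sec:main}

\subsection{General assumptions and main results}

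\begin{assumption}\label{ass}
The model satisfies the following conditions.
\begin{itemize}
\item[\rm(A1)] There are $r,M>0$ such that each $\cG(\cdot;d)$ extends to a holomorphic map from $\{x+iv: x,v\in\cX,\ \norm v<r\}$ to the complexification of $\cH$, with
\[
\norm{\cG(x+iv;d)}\le Me^{M\norm x}.
\]
\item[\rm(A2)] In model (R), $\ \sup_{d}\E\log_+^k\big(\pi(Y_1|X;d)/\pi(Y_1;d)\big)<\infty$ for every $k\in\mathbb N$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (A1) concerns the forward problem only. Holomorphy of this kind is the usual basis for polynomial approximation of parametric equations \citep{CD15}. For elliptic equations with log-Gaussian coefficients it follows from the Lax--Milgram lemma. Condition (A2) asks for all moments of the log-ratio whose second moment appears in \citet[Assumption 3.1]{DHR23}. Both conditions hold, for instance, in density estimation with $\pi(y|x)\propto e^{x(y)}$ and $\cX=H^1(0,1)$.
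\end{remark}

The main theorems rest on the following estimate. Its constants depend neither on the dimensions nor on the coefficients of the polynomial.

\begin{proposition}\label{prop:poly}
Let $P:\R^k\to\R^p$ be a polynomial map of degree at most $N$, where $N\ge1$, and let $J=DP$. For $0<\varepsilon\le1/4$,
\[
\E\,\Phi\Big(\frac{J(g)}{56N}\Big)\le\cI(P(g))\le(1+6\varepsilon)\,\E\,\Phi\big(10N(3/\varepsilon)^N J(g)\big).
\]
\end{proposition}

\begin{theorem}\label{thm:main1}
Let Assumption \ref{ass} hold, in model {\rm(G)} or {\rm(R)}. For every $\eta\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and all $d\in\cD$,
\begin{equation}\label{eq:main}
L_{n^{1-\eta}}(d)-\eta\log n\le U_n(d)\le(1+\eta)L_{n^{1+\eta}}(d)+\eta\log n.
\end{equation}
The number $n_0$ depends only on $\eta$, $\cC$ and the bounds in Assumption \ref{ass}.
\end{theorem}

To state the consequence for design, put
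\[
L_n^*=\sup_{d\in\cD}L_n(d),\qquad \delta_n=\frac1{L_n^*}\,\sup_{d\in\cD}|U_n(d)-L_n(d)|.
\]

\begin{theorem}\label{thm:main2}
Let Assumption \ref{ass} hold, and suppose that $\cG(X;d)$ is not almost surely constant for some $d$.
\begin{itemize}
\item[\rm(i)] If $L^*_{n^2}=O(L_n^*)$, in particular if $L_n^*\asymp(\log n)^a$ for some $a$, then $\delta_n\to0$.
\item[\rm(ii)] If only $L_n^*=O((\log n)^a)$ for some $a$, then $\delta_n\to0$ in density. That is, for each $\delta>0$ the set $\{\log\log n: n>e,\ \delta_n>\delta\}$ has density zero in $(0,\infty)$.
\end{itemize}
Moreover, every design $d_n$ with $L_n(d_n)\ge(1-\tau)L_n^*$, $\tau\ge0$, satisfies
\begin{equation}\label{eq:eff}
U_n(d_n)\ge(1-\tau-2\delta_n)\sup_{d\in\cD}U_n(d).
\end{equation}
\end{theorem}

\begin{remark}
The growth hypotheses involve only the linearized problem. That of (ii) holds if the singular values of $D\cG(x;d)\cC^{1/2}$ are at most $Ce^{C\norm x}\exp(-cj^{b})$ for some $b,c>0$, which is the usual meaning of severe ill-posedness. For a single design, (i) says that $U_n/L_n\to1$.
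\end{remark}

\subsection{Proof of the main theorems}

\subsubsection{Proof of Proposition \ref{prop:poly}}

We need three lemmas. The first says that a real polynomial map is unlikely to be small where its Jacobian is large. We restrict to a random sphere and count roots. \citet{Kan11} used this idea, with circles, for a single polynomial.

\begin{lemma}\label{lem:real}
For every polynomial map $R:\R^k\to\R^p$ of degree at most $N$,
\[
\E\exp\Big(\Phi\Big(\frac{DR(g)}{28N}\Big)-\frac{|R(g)|^2}2\Big)\le2.
\]
\end{lemma}

\begin{proof}
Let $e_q(x)$ be the sum of the squares of the $q\times q$ minors of $DR(x)$, with $e_0=1$. For $c>0$,
\[
e^{\Phi(DR/c)}=\Big(\sum_qc^{-2q}e_q\Big)^{1/2}\le\sum_qc^{-q}e_q^{1/2}.
\]
It therefore suffices to prove, for $q\ge1$, that
\begin{equation}\label{eq:minor}
\E\big[e_q(g)^{1/2}e^{-|R(g)|^2/2}\big]\le(14N)^q.
\end{equation}

Take independent $g_0,\dots,g_q\in\R^k$ and an independent $q\times p$ standard Gaussian matrix $A$. Define $f:S^q\to\R^q$ by $f(\theta)=AR(\sum_j\theta_jg_j)$. By B\'ezout's inequality, each point of $\R^q$ has at most $2N^q$ preimages at which $Df$ is invertible. The area formula gives
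\[
\int_{S^q}|\det Df|\,e^{-|f|^2/(2q)}\,\dd\theta\le2N^q(2\pi q)^{q/2}.
\]
For fixed $\theta$, the vector $\sum_j\theta_jg_j$ and its derivatives along an orthonormal tangent frame are independent standard Gaussians. Taking expectations, we get
\begin{equation}\label{eq:area}
|S^q|\;\E\big[|\det(A\,DR(g)B)|\,e^{-|AR(g)|^2/(2q)}\big]\le2N^q(2\pi q)^{q/2},
\end{equation}
where $B$ is an independent $k\times q$ standard Gaussian matrix.

Fix $x$ with $e_q(x)>0$ and put $\Delta=\det(A\,DR(x)B)$. The Cauchy--Binet formula gives $\E\Delta^2=(q!)^2e_q(x)$. For any linear map $T$ into a Hilbert space, the singular value decomposition and concavity of the logarithm give
\[
\E\log\norm{Tg}\ge\tfrac12\log\E\norm{Tg}^2-\log2,
\]
because a scalar standard Gaussian satisfies $\E\log|g|>-\log2$. The determinant $\Delta$ is linear in each row of $A$ and in each column of $B$. Let $M_j^2$ be the conditional expectation of $\Delta^2$ given the first $j$ of these $2q$ vectors. The last display, applied conditionally, shows that $\E\log M_j\ge\E\log M_{j-1}-\log2$. Hence
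\[
\exp\E\log|\Delta|\ge4^{-q}q!\,e_q(x)^{1/2}.
\]
Also $\E|AR(x)|^2=q|R(x)|^2$. By Jensen's inequality in $(A,B)$, the expectation in \eqref{eq:area} is at least $4^{-q}q!$ times the left side of \eqref{eq:minor}.

Finally $q!\ge(q/e)^q$, and $|S^q|\ge2(2/\sqrt q)^q$ because each hemisphere projects onto the unit ball of $\R^q$. So the left side of \eqref{eq:minor} is at most $(2e\sqrt{2\pi}N)^q\le(14N)^q$.
\end{proof}

The second lemma is an estimate in the opposite direction, valid in the complex domain. Let $W\in\CC^k$ have density $\pi^{-k}e^{-|z|^2}$. For $\psi=0$ the lemma is the known lower bound on the Gaussian volume of a complex variety; see \citet{Kla18}. We insert a weight, using the heat kernel comparison that underlies \citet{CLY84} and \citet{Hui90}.

\begin{lemma}\label{lem:complex}
Let $F:\CC^k\to\CC^p$ be a polynomial map with $F(0)=0$. Let $\psi\ge0$ be a smooth plurisubharmonic function on $\CC^k$ which, together with its derivatives, has polynomial growth. Then
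\[
\E\exp\big(2\Phi(DF(W))-|F(W)|^2-\psi(W)\big)\ge\exp(-\E\psi(W)).
\]
\end{lemma}

\begin{proof}
Let $\Sigma\subset\CC^{k+p}$ be the graph of $F$. Its volume element is $e^{2\Phi(DF(z))}\dd z$. A complex submanifold is minimal. Hence, for an ambient function $u$, the Laplace--Beltrami operator $\Delta_\Sigma u$ is the trace of the ambient Hessian of $u$ over the tangent space. For $K_t(\zeta)=(\pi t)^{-k}e^{-|\zeta|^2/t}$ this yields
\begin{equation}\label{eq:super}
(\partial_t-\tfrac14\Delta_\Sigma)K_t=t^{-2}|\zeta^\perp|^2K_t\ge0,
\end{equation}
where $\zeta^\perp$ is the normal component of $\zeta$.

For $0\le t\le1$ put $\psi_t(z)=\E\psi(z+\sqrt{1-t}\,W)$. Regard it as a function on $\CC^{k+p}$ that does not depend on the last $p$ coordinates. It is plurisubharmonic, and $\partial_t\psi_t=-\frac14\Delta\psi_t$. The normal space of $\Sigma$ is complex, so the Hessian of $\psi_t$ has nonnegative trace over it. Thus $\Delta_\Sigma\psi_t\le\Delta\psi_t$, and $h_t=e^{-\psi_t}$ satisfies
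\begin{equation}\label{eq:sub}
(\partial_t+\tfrac14\Delta_\Sigma)h_t=\tfrac14h_t\big(\Delta\psi_t-\Delta_\Sigma\psi_t+|\nabla_\Sigma\psi_t|^2\big)\ge0.
\end{equation}
By \eqref{eq:super} and \eqref{eq:sub},
\[
\frac{\dd}{\dd t}\int_\Sigma K_th_t\ge\frac14\int_\Sigma(h_t\Delta_\Sigma K_t-K_t\Delta_\Sigma h_t)=0.
\]
Differentiation and integration by parts are justified because $K_t$ has Gaussian decay, while all other factors grow polynomially in $z$. Now
\[
\int_\Sigma K_th_t=\E\exp\big(2\Phi(DF(\sqrt tW))-|F(\sqrt tW)|^2/t-\psi_t(\sqrt tW)\big).
\]
At $t=1$ this is the left side of the claim. As $t\to0$ it tends to
\[
e^{2\Phi(DF(0))}\,\E e^{-|DF(0)W|^2}\,e^{-\psi_0(0)}=e^{-\E\psi(W)}.\qedhere
\]
\end{proof}

If $A(z)$ is a holomorphic matrix function, then $\Phi(A(z))$ is plurisubharmonic. Indeed, $\det(I+A^*A)$ is one plus the sum of the squared moduli of the minors of $A$. This fact supplies the weight $\psi$ below. It also lets us return to real arguments.

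\begin{lemma}\label{lem:return}
Let $J$ be a matrix polynomial on $\CC^k$ of degree at most $N-1$. Let $s\ge1$ and $Z=\sqrt{1+s^2}\,g_1+isg_2$, with $g_1,g_2$ independent. Then
\[
\E\,\Phi(J(Z))\le\E\,\Phi\big((3s)^{N-1}J(g)\big).
\]
\end{lemma}

\begin{proof}
Put $b=s+\sqrt{1+s^2}\le3s$ and $z(\zeta)=\frac12(\zeta+\zeta^{-1})g_1+\frac1{2i}(\zeta-\zeta^{-1})g_2$. Then $z(1/b)=Z$, while $z(\zeta)$ is a standard real Gaussian vector for each $|\zeta|=1$. The matrix $(b\zeta)^{N-1}J(z(\zeta))$ is a polynomial in $\zeta$, so its image under $\Phi$ is subharmonic. Bound the value at $\zeta=1/b$ by the Poisson integral over the unit circle and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
It suffices to prove both bounds up to an additive absolute constant. To remove the constant, apply them to the direct sum of $m$ copies of $P$ in independent variables. This preserves the degree and multiplies all three quantities by $m$. Then divide by $m$ and let $m\to\infty$.

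\emph{Lower bound.} Put $b(x)=\E e^{-|P(x)-P(g)|^2/8}$. Apply Lemma \ref{lem:real} to $R=(P-P(x'))/2$ and average over a standard Gaussian $x'$. This gives $\E[e^{\Phi(J(g)/(56N))}b(g)]\le2$. By Jensen's inequality and Lemma \ref{lem:I}(ii),
\[
\E\,\Phi\big(J(g)/(56N)\big)\le\log2+\cB(P(g))\le\log2+\cI(P(g)).
\]

\emph{Upper bound, step 1: an approximate evidence.} Write $U=\cI(P(g))$ and $Y=P(g)+\xi$, and extend $P$ and $J$ to $\CC^k$. Put $s=1/\varepsilon$ and $Z=g+\sqrt2sW$, with $W$ independent of $g$. Then $Z=\sqrt{1+s^2}\,g_1+isg_2$, where $g_1$ has correlation $(1+s^2)^{-1/2}\le\varepsilon$ with $g$, and $g_2$ is independent of both. For $y\in\R^p$ define
\[
w(z)=\exp\Phi\Big(\frac{sJ(z)}{28N}\Big),\qquad f_y(z)=w(z)e^{-|P(z)-y|^2/2},\qquad q(y)=\E f_y(Z).
\]
The real polynomial map $R(g_1,g_2)=\im P(Z)$ has derivative $DR=[\sqrt{1+s^2}\im J,\ s\re J]$, with $J$ evaluated at $Z$. Therefore
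\[
DR\,DR^\top\ge s^2\re(JJ^*)=\tfrac12s^2\big(JJ^*+\overline{JJ^*}\big).
\]
Monotonicity and concavity of $\log\det$ give $\Phi(DR/(28N))\ge\log w(Z)$. By Lemma \ref{lem:real},
\[
(2\pi)^{-p/2}\int_{\R^p}q(y)\,\dd y=\E\big[w(Z)e^{-|\im P(Z)|^2/2}\big]\le2.
\]
Mutual information is at most the mean divergence of the likelihood from any fixed density. Choosing the density proportional to $q$, we obtain
\begin{equation}\label{eq:step1}
U\le\log2-\frac p2-\E\log q(Y).
\end{equation}

\emph{Step 2: centring at the true parameter.} Put $H_y(x)=\E f_y(x+\sqrt2sW)^{1-\varepsilon}$. The function $|\log H_y(x)|$ has polynomial growth in $(x,y)$. Apply Lemma \ref{lem:hyper} to $f_y$, with $Q$ the posterior of $g$ given $Y=y$, and average over $Y$. The mean divergence of the posterior from the prior is $U$, so
\begin{equation}\label{eq:step2}
(1-\varepsilon)\E\log q(Y)\ge\E\log H_Y(g)-\varepsilon U.
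\end{equation}
For fixed $x$ write $z=x+\sqrt2sW$ and $V=P(z)-P(x)$. Then
\[
\log H_{P(x)+\xi}(x)=-\frac{1-\varepsilon}2|\xi|^2+\log\E_W\Big[w(z)^{1-\varepsilon}e^{(1-\varepsilon)(\langle\xi,\re V\rangle-|V|^2/2)}\Big].
\]
The last term is convex in $\xi$, so its mean is at least its value at $\xi=0$. That value is at least $\log S(x)$, where
\[
S(x)=\E_W\big[w(z)^{1-\varepsilon}e^{-|V|^2/2}\big].
\]
Thus $\E\log H_Y(g)\ge-(1-\varepsilon)p/2+\E\log S(g)$. Multiply \eqref{eq:step1} by $1-\varepsilon$ and use \eqref{eq:step2}. The terms containing $p$ cancel, and we are left with
\begin{equation}\label{eq:step2b}
(1-2\varepsilon)U\le\log2-\E\log S(g).
\end{equation}

\emph{Step 3: the complex estimate.} For $u\ge0$ and $c\ge1$ we have $(1+u)^2\le(1+u/c^2)(1+c^2u)$. Hence, for every matrix $A$,
\[
2\Phi(A)\le\Phi(A/c)+\Phi(cA)\le(1-\varepsilon)\Phi(A/c)+(1+\varepsilon)\Phi(cA).
\]
Consider $F=V/\sqrt2$ and $\psi=(1+\varepsilon)\Phi(28NsJ(z))$ as functions of $W$. The function $\psi$ is a multiple of the logarithm of a real polynomial bounded below by one, so it satisfies the hypotheses of Lemma \ref{lem:complex}. Since $DF=sJ(z)$, the last display with $c=28N$ gives $2\Phi(DF)-\psi\le(1-\varepsilon)\log w(z)$. Lemma \ref{lem:complex} therefore yields $-\log S(x)\le\E_W\psi$. We average over $x=g$ and apply Lemma \ref{lem:return}:
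\[
-\E\log S(g)\le(1+\varepsilon)\,\E\,\Phi(28NsJ(Z))\le(1+\varepsilon)\,\E\,\Phi\big(10N(3s)^NJ(g)\big).
\]
Insert this in \eqref{eq:step2b} and note that $(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$ for $\varepsilon\le1/4$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main1}}

We omit $d$ from the notation; no constant will depend on it. Let $\lambda_j$ be the eigenvalues of $\cC$ and put
\[
\kappa(t)=\tfrac12\sum_j\log(1+t\lambda_j).
\]
Since $\sum_j\lambda_j<\infty$, dominated convergence gives $\kappa(t)=o(t)$ as $t\to\infty$. We first prove a non-asymptotic bound.

\begin{lemma}\label{lem:local}
Consider model {\rm(G)} under {\rm(A1)}. There is $C_1=C_1(r,M,\cC)$ with the following property. Let $n,t>0$, let $N\ge1$ be an integer and let $0<\varepsilon\le1/4$. Put
\[
a=10N(3/\varepsilon)^N,\qquad\mathcal E=C_1\Big(C_1\frac{\kappa(t)+N}t\Big)^N.
\]
Then
\[
L_{n/(112N)^2}-\kappa(t)-n\mathcal E\le U_n\le(1+6\varepsilon)L_{4a^2n}+\kappa(t)+6a^2n\mathcal E.
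\]
\end{lemma}

\begin{proof}
\emph{Localization.} Introduce the auxiliary observation $Y_0=X+t^{-1/2}\xi_0$, where $\xi_0$ is an independent white noise on $\cX$. Then $I(X;Y_0)=\kappa(t)$. We have $X=m+\tilde X$, where $m=\E[X|Y_0]$, and $\tilde X\sim\mathcal N(0,\cC_t)$ is independent of $Y_0$, with $\cC_t=\cC(I+t\cC)^{-1}$. Since $I(X;Y)=I(Y_0;Y)+I(X;Y|Y_0)$ and $I(Y_0;Y)\le\kappa(t)$,
\begin{equation}\label{eq:locU}
0\le U_n-\E_m\,\cI\big(\sqrt n\,\cG(m+\tilde X)\big)\le\kappa(t).
\end{equation}
Here $\cI$ is computed with $m$ fixed. For a linear map $A$ the same inequality reads $0\le\Phi(A\cC^{1/2})-\Phi(A\cC_t^{1/2})\le\kappa(t)$. Hence, with $J_t=D\cG(X)\cC_t^{1/2}$,
\begin{equation}\label{eq:locL}
0\le L_{n'}-\E\,\Phi(\sqrt{n'}J_t)\le\kappa(t)\qquad\text{for all }n'>0.
\end{equation}

\emph{Polynomial approximation.} Let $T_m(h)$ be the Taylor polynomial of degree $N$ of $\cG(m+h)$. Cauchy's estimate on discs centred on the real segment $[m,m+h]$ bounds the Taylor remainder. For all $h\in\cX$ it gives
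\begin{align*}
\norm{\cG(m+h)-T_m(h)}&\le Me^{M(\norm m+\norm h+r)}(\norm h/r)^{N+1},\\
\norm{D\cG(m+h)-DT_m(h)}&\le(2M/r)\,e^{M(\norm m+\norm h+r)}(2\norm h/r)^N.
\end{align*}
For the second line we applied the same argument to $D\cG$ on the strip of width $r/2$.

We have $\norm{\cC_t}\le1/t$ and $\tr\cC_t\le2\kappa(t)/t$. Gaussian integration by parts gives $\E\norm{\tilde X}^{2j}\le(\tr\cC_t+2(j-1)\norm{\cC_t})\,\E\norm{\tilde X}^{2j-2}$, and so
\[
\E\norm{\tilde X}^{4N}\le\Big(\frac{2\kappa(t)+4N}t\Big)^{2N}.
\]
The exponential moments of $\norm m+\norm{\tilde X}$ are bounded uniformly in $t$, by Jensen's inequality and Fernique's theorem. By the Cauchy--Schwarz inequality, a suitable $C_1$ therefore gives
\[
\E\norm{\cG(X)-T_m(\tilde X)}^2+\E\norm{J_t-DT_m(\tilde X)\cC_t^{1/2}}_\HS^2\le\mathcal E/2.
\]
Keep the first $k$ terms of the Karhunen--Lo\`eve expansion of $\tilde X$, and project the values of $T_m$ onto the first $k$ vectors of a basis of $\cH$. This produces a finite-dimensional polynomial $P_m(g)$, of degree at most $N$, in the normalized coordinates $g$ of $\tilde X$. For $k$ large, dominated convergence gives
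\begin{equation}\label{eq:approx}
\E\norm{\cG(X)-P_m(g)}^2+\E\norm{J_t-DP_m(g)}_\HS^2\le\mathcal E,
\end{equation}
where $DP_m$ is extended by zero to an operator from $\cX$ to $\cH$.

\emph{Comparison.} Lemma \ref{lem:I}(iii), Proposition \ref{prop:poly} and \eqref{eq:approx} give
\begin{align*}
\E_m\,\cI(\sqrt n\,\cG)&\le\E_m\,\cI(\sqrt{2n}\,P_m)+n\mathcal E\le(1+6\varepsilon)\,\E\,\Phi(a\sqrt{2n}\,DP_m)+n\mathcal E\\
&\le(1+6\varepsilon)\,\E\,\Phi(2a\sqrt n\,J_t)+6a^2n\mathcal E,
\end{align*}
and likewise
\[
\E_m\,\cI(\sqrt n\,\cG)\ge\E_m\,\cI\big(\sqrt{n/2}\,P_m\big)-\frac{n\mathcal E}2\ge\E\,\Phi\Big(\frac{\sqrt{n/2}\,DP_m}{56N}\Big)-\frac{n\mathcal E}2\ge\E\,\Phi\Big(\frac{\sqrt n\,J_t}{112N}\Big)-n\mathcal E.
\]
The claim follows from \eqref{eq:locU} and \eqref{eq:locL}.
\end{proof}

The next lemma reduces repeated measurements to Gaussian noise.

\begin{lemma}\label{lem:repeat}
Consider model {\rm(R)} under {\rm(A2)}, and put $\tilde U_n=\cI(\sqrt n\,\cG(X))$. For every $\eta\in(0,1)$ and all large $n$,
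\[
\tilde U_{n/8}\le U_n\le\tilde U_{n^{1+\eta}}+1.
\]
\end{lemma}

\begin{proof}
The affinity of $\pi(\cdot|x)$ and $\pi(\cdot|x')$ is $1-\norm{\cG(x)-\cG(x')}^2/8$, and affinities multiply over independent observations. Lemmas \ref{lem:HO}(ii) and \ref{lem:I}(ii) give $U_n\ge\cB(\lfloor n\rfloor^{1/2}\cG(X))\ge\tilde U_{\lfloor n\rfloor/4}\ge\tilde U_{n/8}$.

For the upper bound put $T=n^{\eta/2}$, and let $n$ be so large that $T\ge4\log n\ge16$. By Lemma \ref{lem:I} there is $\hat X$ with
\begin{equation}\label{eq:hatX}
I(X;\hat X)+2nT\,\E\norm{\cG(X)-\cG(\hat X)}^2\le\tilde U_{16nT}\le\tilde U_{n^{1+\eta}}.
\end{equation}
Let $p=\pi(\cdot|X)$ and $q=(1-n^{-2})\pi(\cdot|\hat X)+n^{-2}\pi(\cdot)$. Then
\[
\int(\sqrt p-\sqrt q)^2\,\dd\nu\le\tfrac12\norm{\cG(X)-\cG(\hat X)}^2+4n^{-2}.
\]
We have $\KL(p\parallel q)=\int q\,\varphi(p/q)\,\dd\nu$ with $\varphi(u)=u\log u-u+1$. For $u\le e^T$ we claim that $\varphi(u)\le4T(\sqrt u-1)^2$. If $u\le4$, this follows from $\log u\le2(\sqrt u-1)$, which gives $\varphi(u)\le(2\sqrt u+1)(\sqrt u-1)^2$. If $u\ge4$, it follows from $u\le4(\sqrt u-1)^2$.

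It remains to treat the set where $p/q>e^T$. Put $\Lambda=\log(p/\pi(\cdot))$. Since $\log(p/q)\le\Lambda+2\log n\le\Lambda+T/2$, on that set we have $\Lambda>T/2$ and $q\,\varphi(p/q)\le2p\Lambda$. Altogether,
\[
n\,\E\KL(p\parallel q)\le2nT\,\E\norm{\cG(X)-\cG(\hat X)}^2+\frac{16T}n+2n\,\E\big[\Lambda(Y_1)\mathbf 1_{\Lambda(Y_1)>T/2}\big].
\]
The last two terms tend to zero, by (A2) with $(k-1)\eta>2$. Now apply Lemma \ref{lem:HO}(i) with $Q_{\hat X}=q^{\otimes\lfloor n\rfloor}$, and use \eqref{eq:hatX}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Consider first model (G). Take $\varepsilon=\eta/6$ and $\theta>0$ with $2\theta\log(3/\varepsilon)<\eta$. Apply Lemma \ref{lem:local} with
\[
N=\lceil\theta\log n\rceil,\qquad t=2C_1e^{3/\theta}N.
\]
Since $\kappa(t)=o(t)$, we have $\kappa(t)\le N$ for large $n$, and then $\mathcal E\le C_1e^{-3N/\theta}\le C_1n^{-3}$. For large $n$ we also have $4a^2\le n^\eta$ and $(112N)^2\le n^\eta$. Thus $\kappa(t)+6a^2n\mathcal E\le N+1\le\eta\log n$, which proves \eqref{eq:main}.

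In model (R), the criterion $L_n$ coincides with that of model (G) for the same map $\cG$. Combine the case just proved with Lemma \ref{lem:repeat}, using $\eta/3$ in place of $\eta$ in both.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main2}}

Condition (A1) gives $L_n^*<\infty$. By the Gaussian Poincar\'e inequality, there is a design for which $D\cG(X;d)\cC^{1/2}\ne0$ with positive probability. Hence $L_n^*\ge c\log n$ for some $c>0$ and all large $n$.

Let $0<\eta<h\le1$. Since $L_n(d)$ is nonnegative and convex in $\log n$, both $L_n-L_{n^{1-\eta}}$ and $L_{n^{1+\eta}}-L_n$ are at most $(\eta/h)L_{n^{1+h}}$. Theorem \ref{thm:main1} then gives, for large $n$,
\begin{equation}\label{eq:delta}
\delta_n\le\frac{2\eta}h\,\frac{L^*_{n^{1+h}}}{L_n^*}+\frac\eta c.
\end{equation}
Taking $h=1$ and letting $\eta\to0$ proves (i).

For (ii), let $F(u)=\log L^*_{\exp(e^u)}$ and $b=\log(1+h)$. The function $F$ is nondecreasing and $F(u)\le au+O(1)$. Therefore
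\[
\int_0^R\big(F(u+b)-F(u)\big)\,\dd u\le b\big(F(R+b)-F(0)\big)\le ahR+O(1).
\]
So the set where $F(u+b)-F(u)>1$ has upper density at most $ah$. Off this set $L^*_{n^{1+h}}\le eL_n^*$, and \eqref{eq:delta} shows that $\delta_n\to0$ there. As $h$ is arbitrary, (ii) follows.

Finally, $U_n(d_n)\ge(1-\tau-\delta_n)L_n^*$ and $\sup_dU_n(d)\le(1+\delta_n)L_n^*$, which gives \eqref{eq:eff}. \qed

\section{Gaussian likelihood in Bayesian inverse problems}\label{sec:gauss}

In mildly ill-posed problems $L_n$ grows like a power of $n$, and Theorem \ref{thm:main1} shows that $U_n$ has the same exponent. For Gaussian noise, Lemma \ref{lem:local} gives more.

\begin{theorem}\label{thm:mild}
Consider model {\rm(G)} under {\rm(A1)}, and suppose that $\tr\cC^\beta<\infty$ for some $\beta\in(0,1)$. For every $\gamma>0$ there is $K$ such that, for all large $n$ and all $d\in\cD$,
\[
K^{-1}L_n(d)-n^\gamma\le U_n(d)\le KL_n(d)+n^\gamma.
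\]
In particular, $U_n(d)\asymp L_n(d)$ whenever $L_n(d)$ grows at least like a positive power of $n$.
\end{theorem}

\begin{proof}
We have $\kappa(t)=O(t^\beta)$. In Lemma \ref{lem:local} take $t=n^\gamma$, $\varepsilon=1/4$ and the fixed degree $N=\lceil1/(\gamma(1-\beta))\rceil$. Then $n\mathcal E=O(1)$ and $\kappa(t)=o(n^\gamma)$. Conclude with $L_{bn}\le bL_n$ for $b\ge1$.
\end{proof}

The first example shows that the ratio of the two utilities need not tend to one in this regime. Thus some growth condition is needed in Theorem \ref{thm:main2}.

\begin{example}\label{ex:mild}
Let $\cX=\cH=\ell^2$ and $\cG(x)=(x_j^2)_j$. Let $X_j=j^{-1/(4\alpha)}g_j$ with $0<\alpha<1/2$ and independent $g_j$. Condition (A1) holds. A Gaussian input maximizes information for a given variance, so
\[
U_n\le\tfrac12\sum_j\log(1+2nj^{-1/\alpha}),\qquad\text{while}\qquad L_n=\tfrac12\,\E\sum_j\log(1+4ng^2j^{-1/\alpha}).
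\]
As $b\to\infty$ we have $\sum_j\log(1+bj^{-1/\alpha})\sim c_\alpha b^\alpha$. Fatou's lemma gives $\limsup U_n/L_n\le2^\alpha/\E(4g^2)^\alpha$. As $\alpha\uparrow1/2$, this bound tends to $\sqrt\pi/2<1$.
\end{example}

The second example shows that smoothness cannot replace analyticity. It is modelled on the counterexample of \citet{Kup65} to Sard's theorem in infinite dimensions.

\begin{example}\label{ex:smooth}
Let $\cX=\ell^2$, $\cH=\R$ and $X_j=g_j/j$. Take a smooth $\phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and put
\[
\cG(x)=\sum_{j\ge1}4^{-j}\phi(10j^3x_j).
\]
This map has bounded derivatives of every order. The event $A$ that $|g_j|>1/(10j^2)$ for all $j$ has probability at least $4/5$. On $A$ we have $D\cG(X)=0$, so $L_n\le\frac1{10}\log n+O(1)$.

Given $A$, we have $\cG(X)=\sum_j4^{-j}\mathbf 1_{g_j>0}$ with independent fair digits. This law gives mass $O(\sqrt u)$ to every interval of length $u$. By Lemma \ref{lem:I}(ii), the information conditional on $A$ is at least $\frac14\log n-O(1)$. Since $A$ is determined by $X$, it follows that $U_n\ge\frac15\log n-O(1)$. The upper bound in \eqref{eq:main} therefore fails for small $\eta$.
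\end{example}

\section{Applications}\label{sec:appl}

Both problems below use model (G). By Theorem \ref{thm:main2}, only their linearizations have to be analysed.

\subsection{The Calder\'on problem in two dimensions}

Let $\Omega$ be the unit disc, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ on a nonempty open set. For $x\in\cX=H^5(\Omega)$, consider the conductivity $\gamma=e^{\chi x}$ and the Dirichlet-to-Neumann map $\Lambda_\gamma$ of the equation $\nabla\cdot\gamma\nabla u=0$. Following \citet{AN19}, we observe $\cG(x)=\Lambda_\gamma-\Lambda_1$ in white noise on the space $\cH$ of Hilbert--Schmidt operators on $L^2(\partial\Omega)$. We assume that the Cameron--Martin norm satisfies
\begin{equation}\label{eq:CM}
\norm{\cC^{-1/2}h}\le C\norm h_{H^\alpha}\qquad\text{for all }h\in C_c^\infty(\Omega)
\end{equation}
with some $\alpha$, as it does for Mat\'ern priors. A design is a linear contraction $S_d$ of $\cH$, and $\cG(x;d)=S_d\cG(x)$. This covers the choice of input patterns and of the accessible part of the boundary.

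\begin{theorem}\label{thm:calderon}
With full data, $U_n/L_n\to1$ and $U_n\asymp(\log n)^3$. For any family of designs for which the data depend on $X$, $\delta_n\to0$ in density.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We use the decay of matrix entries exploited by \citet{Man01}. Let $f_a$, $a\in\mathbb Z$, be the real trigonometric basis of $L^2(\partial\Omega)$, where $f_a$ has frequency $|a|$. Let $u_a$ be its harmonic extension. Then
\[
\langle\cG(x)f_a,f_b\rangle=\int_\Omega(\gamma-1)\nabla(u_a+v_a)\cdot\nabla u_b,
\]
where $v_a\in H_0^1(\Omega)$ solves $\nabla\cdot\gamma\nabla v_a=-\nabla\cdot(\gamma-1)\nabla u_a$. On the support of $\chi$ we have $|\nabla u_a|\le C\rho^{|a|}$ for some $\rho<1$. By the Lax--Milgram lemma, the entries extend holomorphically to $x+iv$ with $\norm{\chi v}_\infty<1$, and are bounded there by $Ce^{C\norm x}\rho^{|a|+|b|}$. This proves (A1). By Cauchy's estimate their derivatives obey a bound of the same form. The inequalities of Hadamard and Jensen give, for every design,
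\[
L_n(d)\le\tfrac12\sum_{a,b}\log\big(1+Cn\rho^{2|a|+2|b|}\big)=O((\log n)^3).
\]
The second claim now follows from Theorem \ref{thm:main2}(ii).

\emph{Lower bound for full data.} Fix $x$, and let $C_x$ denote constants that may depend on it. We use complex geometrical optics solutions \citep{SU87}. For large $\zeta\in\CC^2$ with $\zeta\cdot\zeta=0$, there is a solution
\[
u(z)=\gamma^{-1/2}e^{\zeta\cdot z}(1+r_\zeta(z)),\qquad\norm{r_\zeta}_{C^1(\overline\Omega)}\le C\norm{r_\zeta}_{H^3(\Omega)}\le C_x/|\zeta|.
\]
Indeed, the periodic inverse of $\Delta+2\zeta\cdot\nabla$ of \citet{Hah96} is a Fourier multiplier of size $O(1/|\zeta|)$. The potential $\gamma^{-1/2}\Delta\gamma^{1/2}$ lies in $H^3$ and has compact support, so a Neumann series gives $r_\zeta$.

For $k\in\R^2$, let $u_\pm$ correspond to $\zeta_\pm=(ik\pm k^\perp)/2$. Then
\[
\gamma\nabla u_+\cdot\nabla u_-=-\tfrac12|k|^2e^{ik\cdot z}(1+\omega_k),\qquad\norm{\omega_k}_\infty\le C_x/|k|.
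\]
For $h$ supported in $\{\chi=1\}$, the bilinear form of $D\cG(x)h$ on the traces of $u_\pm$ equals $\int h\gamma\nabla u_+\cdot\nabla u_-$. These traces have norm at most $C_xe^{|k|/2}$. Hence
\begin{equation}\label{eq:cgo}
\Big|\int he^{ik\cdot z}(1+\omega_k)\,\dd z\Big|\le C_xe^{|k|}\norm{D\cG(x)h}.
\end{equation}
We may allow complex $h$, since complexification does not change singular values.

Choose a square lattice $\Gamma$ and $\phi\in C_c^\infty(\{\chi=1\})$ with $\int\phi e^{ik\cdot z}\dd z=\mathbf 1_{k=0}$ for $k\in\Gamma$. A mollified and normalized indicator of a small square has this property. Let $\Gamma_j=\{k\in\Gamma:j\le|k|\le2j\}$. For $b\in\ell^2(\Gamma_j)$ put $h_b=\phi\sum_kb_ke^{-ik\cdot z}$. With $h=h_b$, the integrals in \eqref{eq:cgo} for $k\in\Gamma_j$ form the vector $(I+E)b$, where $E_{kk'}=\int\phi\,\omega_ke^{i(k-k')\cdot z}\dd z$. By Bessel's inequality,
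\[
\norm E_\HS^2\le C\sum_{k\in\Gamma_j}\norm{\omega_k}_\infty^2\le C_x.
\]
Thus $|(I+E)b|\ge|b|/2$ on a subspace whose codimension is bounded in $j$. By \eqref{eq:CM}, $\norm{\cC^{-1/2}h_b}$ is at most $|b|$ times a polynomial in $j$. So, for $j\ge j_0(x)$, the operator $D\cG(x)\cC^{1/2}$ has at least $cj^2$ singular values above $e^{-3j}$, where $c>0$ does not depend on $x$.

Taking $j=(\log n)/12$ and using Fatou's lemma, we get $\liminf L_n/(\log n)^3>0$. Hence $L_n\asymp(\log n)^3$, and Theorem \ref{thm:main2}(i) applies.
\end{proof}

\subsection{Optimal sensor placement for shape recovery}

Let $\cX=H^2(\mathbb T)$ and $X=\sum_a(1+|a|)^{-\alpha}g_af_a$, with $\alpha>5/2$ and the trigonometric basis $f_a$. The unknown body is
\[
\Omega_x=\{\rho e^{i\theta}:0\le\rho\le R(x(\theta))\},\qquad R(u)=1+(1+e^{-u})^{-1}.
\]
Its planar gravitational field, in complex notation, is measured on the closed unit disc $K_d$ centred at $d$:
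\[
\cG(x;d)(w)=\int_{\Omega_x}\frac{\dd A(z)}{w-z},\qquad w\in K_d.
\]
The data space is $L^2(K_d;\CC)$, regarded as a real Hilbert space. The design ranges over a compact set $\cD\subset\{|d|\ge5\}$.

For disjoint closed Jordan domains $E$ and $K$, the complement of $E\cup K$ in the Riemann sphere is conformally equivalent to an annulus $\{1<|\zeta|<e^{\md(E,K)}\}$. The capacity of the condenser $(E,K)$ is $\cpc(E,K)=2\pi/\md(E,K)$.

\begin{theorem}\label{thm:shape}
Uniformly in $d\in\cD$,
\[
\lim_{n\to\infty}\frac{U_n(d)}{(\log n)^2}=\frac1{8\pi}\,\E\cpc(\Omega_X,K_d).
\]
Consequently, every limit point as $n\to\infty$ of maximizers of $U_n$ maximizes the expected capacity between the body and the sensor.
\end{theorem}

\begin{proof}
The real and imaginary parts of $\cG(x;d)(w)$ have the form $\int H(R(x(\theta)),\theta,w)\,\dd\theta$, where $H$ is bounded and holomorphic in its first argument on the disc of radius $3$. Also $|R(u)|<2$ for $|\im u|<\pi/2$. So (A1) holds. By Theorem \ref{thm:main2}(i), it suffices to prove the limit for $L_n$.

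Fix $x$ and a closed disc $K\subset\{|w|\ge3\}$. Write $z(\theta)=R(x(\theta))e^{i\theta}$ and $\mu=\md(\Omega_x,K)$. The derivative $T=D\cG(x)$ extends to $L^2(\mathbb T)$, and its adjoint is
\[
T^*\varphi=(RR')(x)\,\re f_\varphi\circ z,\qquad f_\varphi(z)=\int_K\frac{\overline{\varphi(w)}}{w-z}\,\dd A(w).
\]
Let $B$ be the Fourier multiplier $1+|a|$. The quantity to be averaged in $L_n$ is $\Phi(\sqrt n\,B^{-\alpha}T^*)$.

We use the following theorem of \citet{Ero68}; see also \citet{Wid72}. The $j$-th Kolmogorov width in $C(E)$ of the unit ball of $H^\infty(\overline\CC\setminus K)$ is $\exp(-j(\md(E,K)+o(1)))$.

Let $E$ be a dilate of $\Omega_x$ by a factor near one, and define $S_E\varphi=f_\varphi|_E\in L^2(E)$. The function $f_\varphi$ is bounded by $C\norm\varphi$ outside any slightly larger disc than $K$. Conversely, let $f$ be bounded and holomorphic outside a slightly smaller disc, with $f(\infty)=0$. The Cauchy--Pompeiu formula, applied to $f$ times a cutoff, shows that $f=f_\varphi$ off $K$ with $\norm\varphi\le C\norm f_\infty$. Moreover, the $L^2(E)$ norm of a holomorphic function controls its supremum on smaller dilates. The modulus is continuous under these dilations. Counting real dimensions, we conclude that
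\begin{equation}\label{eq:erokhin}
\log\sigma_j(S_E)=-\tfrac j2\big(\md(E,K)+o(1)\big).
\end{equation}

Since $x\in C^{1,1/2}$, the operator $BT^*$ factors boundedly through $S_{(1+\delta)\Omega_x}$. The Poisson kernel of $\Omega_x$ is bounded for poles in a compact subset of the interior. Hence $S_{(1-\delta)\Omega_x}$ factors boundedly through $T^*$, up to the rank one operator $\varphi\mapsto i\im f_\varphi(0)$. Letting $\delta\to0$ in \eqref{eq:erokhin} gives
\begin{equation}\label{eq:sv}
\log\sigma_j(BT^*)\le-\tfrac j2(\mu-o(1)),\qquad\log\sigma_j(T^*)\ge-\tfrac j2(\mu+o(1)).
\end{equation}
Let $\Pi_j$ denote the product of the $j$ largest singular values. The Cauchy--Binet formula in the Fourier basis and H\"older's inequality give
\[
\Pi_j(T^*)\le\Pi_j(BT^*)^{\alpha/(1+\alpha)}\,\Pi_j(B^{-\alpha}T^*)^{1/(1+\alpha)}.
\]
With \eqref{eq:sv} this yields $\log\Pi_j(B^{-\alpha}T^*)\ge-(\mu+o(1))j^2/4$. For $j=\lfloor\mu^{-1}\log n\rfloor$ we obtain
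\[
\Phi(\sqrt n\,B^{-\alpha}T^*)\ge\tfrac j2\log n+\log\Pi_j(B^{-\alpha}T^*)\ge(1-o(1))\frac{(\log n)^2}{4\mu}.
\]
The matching upper bound follows by summing the first estimate in \eqref{eq:sv}, since $\sigma_j(B^{-\alpha}T^*)\le\sigma_j(BT^*)$.

Expanding the kernel in powers of $z/w$ gives $\sigma_{2j+1}(T)\le C(2/3)^j$ uniformly in $x$. Dominated convergence now shows that $L_n/(\log n)^2\to\frac14\E[1/\md(\Omega_X,K)]$ for each disc $K$. The criterion $L_n$ increases with $K$, and the limit is continuous in the centre and the radius of $K$. For $d$ near $d_0$, the disc $K_d$ lies between two discs centred at $d_0$ with radii near one. Compactness of $\cD$ therefore makes the convergence uniform. The claim on maximizers follows from uniform convergence to a continuous limit.
\end{proof}

\section{Conclusion}

For analytic models with Gaussian priors, the Fisher information along prior samples determines the expected information gain, up to a factor $n^{o(1)}$ in the sample size and lower order terms. In severely ill-posed problems this justifies the Bayesian D-criterion to first order, uniformly over the designs, without any control of the posterior.

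The justification is asymptotic, and we do not claim that the constants in Lemma \ref{lem:local} are useful at moderate noise levels. It also does not distinguish between designs with the same leading term, so the size of the second term is a natural next question. We have linearized at prior samples, and the variant that linearizes at a posterior mode is not covered. Finally, we do not know whether the exceptional noise levels allowed by Theorem \ref{thm:main2}(ii) occur for the Calder\'on problem with partial data.

\end{document}
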